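# Minimizing a convex function of $n$ distances: the hull property in normed spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n\ge 3$ points of a real normed space $X$, consider the problem of minimizing a fixed function $\gamma$ of the distances to them, where $\gamma$ is continuous, convex, nondecreasing and coercive. We determine the functions $\gamma$ for which the existence of a solution in the convex hull of every $n$ points forces a space of dimension at least three to be an inner product space. There are exactly two kinds of exceptions: the functions for which a prescribed one of the $n$ points is always a solution and, in dimension three only, the functions of the sum of four distances. This extends the theorem for symmetric monotone norms of three distances in [J. Funct. Anal. 285 (2023) 110078]. The main step is the Fermat–Weber problem for three points with fixed weights satisfying the strict triangle inequalities. No regularity of the norm is assumed.

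## 1. Introduction

Let $X$ be a real normed space and let $n\ge3$. By a *cost function* we mean a continuous convex function $\gamma:[0,\infty)^n\to\mathbb R$ which is nondecreasing in each variable and coercive, that is, $\gamma(t)\to\infty$ as $\max_i t_i\to\infty$. For $a=(a_1,\dots,a_n)\in X^n$ and $x\in X$ put

$$r_\gamma(a,x)=\gamma(\|x-a_1\|,\dots,\|x-a_n\|)\quad\text{and}\quad r_\gamma(a)=\inf_{x\in X}r_\gamma(a,x).$$

A point at which the infimum is attained is a *$\gamma$-center* of $a$ (see [5,18]). The maximum gives Chebyshev centers, the sum gives medians, and the average of the $k$ largest variables gives the $k$-centra studied by Papini and Puerto [17]. We say that $X$ has the *hull property for $\gamma$* if every $a\in X^n$ has a $\gamma$-center in its convex hull $\operatorname{co}(a)$.

Normed planes and inner product spaces have the hull property for every $\gamma$. For $\dim X\ge3$ the converse has been studied for one class of functions at a time. Garkavi [11] and Klee [13] proved it for Chebyshev centers. Characterizations in which the weights or the number of points may vary are given in [6], [14, Theorem 3.25] and [15]. Benítez, Fernández and Soriano settled the case of medians of three points [2], and also studied weighted $p$-centers [3]; smaller families of test triangles are considered in [9,10]. Papini and Puerto deduced from [2] the case of $3$-centra of $n$ points [17, Proposition 3.1]. The closest result to ours is due to Pakhrou [16], who proved the converse for every symmetric monotone norm $\gamma$ on $\mathbb R^3$.

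Some functions must be excluded. Call the index $i$ *dominant* for $\gamma$ if

$$\gamma(t')\le\gamma(t)\ \text{ for all } t\in[0,\infty)^n,\quad\text{where } t'_i=0 \text{ and } t'_j=t_i+t_j\ (j\ne i).\tag{1}$$

In that case $a_i$ is a $\gamma$-center of $a$ in every space, by the triangle inequality. For a weighted sum, (1) is the familiar majority condition $w_i\ge\sum_{j\ne i}w_j$.

Here we decide the converse for all cost functions (Theorem 3.3). If $\gamma$ has no dominant index and $\dim X\ge3$, the hull property characterizes inner product spaces, unless $n=4$, $\gamma$ depends only on the sum of its variables, and $\dim X=3$. In this last case some non-Euclidean spaces have the hull property and others do not.

Section 2 reduces the problem to medians of four points and to weighted medians of three points with one fixed triple of weights. Section 3 treats these two problems. For the second, we show that the boundaries of two suitable homothets of the dual ball meet in a plane curve, and that this curve is an ellipse. The proof does not use [2] or [16]. Section 4 contains the consequences for weighted medians and $k$-centra.

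## 2. Preliminary results

We denote by $K$ the closed unit ball of $X^*$ and by $S$ its boundary. We begin with some standard facts.

**Remark 2.1.** The hull property says that $\min_{x\in\operatorname{co}(a)}r_\gamma(a,x)=r_\gamma(a)$ for all $a$, so it passes to subspaces. Both sides are continuous in $a$, because $\gamma$ is coercive and uniformly continuous on bounded sets. It therefore makes no difference whether the $a_i$ are required to be distinct.

**Remark 2.2.** If $\dim X=2$, then for every $x$ there is $x'\in\operatorname{co}(a)$ with $\|x'-a_i\|\le\|x-a_i\|$ for all $i$ (Wendell and Hurter [19]). The same is true in an inner product space, where $x'$ can be taken to be the point of $\operatorname{co}(a)$ nearest to $x$.

**Remark 2.3.** For a unit vector $u$ put $N(u;y)=\max\{F(y):F\in K,\ F(u)=1\}$. For $t>0$ we have

$$\|tu+\varepsilon y\|=t+\varepsilon N(u;y)+o(\varepsilon)\qquad(\varepsilon\downarrow0).\tag{2}$$

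Given positive weights, $x$ minimizes $\sum w_i\|x-a_i\|$ if and only if there are $F_i\in K$ with

$$\sum_i w_iF_i=0,\qquad F_i(a_i-x)=\|a_i-x\|\ \text{ for all } i.\tag{3}$$

The minimizers are then exactly the points satisfying (3) with these same $F_i$. In particular, $x$ remains a minimizer if each $a_i\neq x$ is moved along the ray from $x$ through it.

Call $w\in(0,\infty)^n$ *triangular* if the indices can be divided into three groups, each carrying less than half of the total weight. For $n=3$ this means that $w_1,w_2,w_3$ satisfy the strict triangle inequalities. The next result sorts the cost functions into three classes. Its proof uses a logarithmic term in the manner of Eisenberg and Gale [7].

**Proposition 2.1.** *Every cost function $\gamma$ satisfies at least one of the following conditions:*

(a) *$\gamma$ has a dominant index;*

(b) *$n=4$ and $\gamma$ depends only on $t_1+t_2+t_3+t_4$;*

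(c) *$\gamma$ has a triangular subgradient at some point of $(0,\infty)^n$.*

**Proof.** Let $D_i$ be the set of $w\in(0,\infty)^n$ with $w_i\ge\sum_{j\ne i}w_j$. Let $D_0$ be the set of positive multiples of $(1,1,1,1)$ if $n=4$, and the empty set otherwise. These sets are relatively closed and, as $n\ge3$, pairwise disjoint.

Every positive $w$ outside their union is triangular. To see this, normalize the total weight to $1$ and repeatedly merge the two smallest weights. All weights stay below $1/2$ until three are left, unless we arrive at four equal weights. In that case the preceding weights were $(b,c,\frac14,\frac14,\frac14)$ with $b+c=\frac14$, and we use the groups of weights $\frac14+b$, $\frac14+c$, $\frac14$.

A coercive convex function grows at least linearly. Hence, for $\alpha\in(0,\infty)^n$, the strictly convex function $\gamma(t)-\sum\alpha_i\log t_i$ has a unique minimizer $t(\alpha)\in(0,\infty)^n$, which depends continuously on $\alpha$. The vector $w(\alpha)$ with entries $\alpha_i/t_i(\alpha)$ is a subgradient of $\gamma$ at $t(\alpha)$. Let

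$$A_\alpha(s)=\gamma(t(\alpha))+w(\alpha)\cdot(s-t(\alpha))$$

be the corresponding affine minorant. We claim that

$$\gamma(s)=\sup_\alpha A_\alpha(s)\qquad\text{for } s\in(0,\infty)^n.\tag{4}$$

Take a subgradient $v$ at $s$; its entries are nonnegative. Put $\alpha_i=v_is_i+\varepsilon$, $t=t(\alpha)$ and $w=w(\alpha)$. Since $(v_it_i)(w_is_i)\ge(v_is_i)^2$, we have $v_it_i+w_is_i\ge2v_is_i$. Therefore

$$\gamma(s)-A_\alpha(s)\le(v-w)\cdot(s-t)=\sum_i(2v_is_i+\varepsilon-v_it_i-w_is_i)\le n\varepsilon,$$

which proves (4).

Suppose that (c) fails. The set of all $w(\alpha)$ is connected, so it lies in a single $D_i$. If $i=0$, then (4) and continuity give (b). If $i\ge1$, each $A_\alpha$ is nonincreasing in the direction whose $i$th entry is $-1$ and whose other entries are $1$. By (4) and continuity the same holds for $\gamma$, and (1) follows. □

Given a triangular triple $(w_1,w_2,w_3)$, consider the following condition on $X$.

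**(L)** *If $u_1,u_2,u_3$ are unit vectors in a two-dimensional subspace $P$, and $0$ minimizes $\sum w_i\|x-u_i\|$ on $P$, then $0$ minimizes it on $X$.*

Durier [5] describes optimal locations for general objectives through weighted sums. The next proposition transfers the hull property to a weighted sum with fixed weights, even at a point where $\gamma$ is not differentiable.

**Proposition 2.2.** *Let $\gamma$ satisfy condition* (c) *of Proposition* 2.1. *Suppose that*

$$\inf_{x\in P}r_\gamma(a,x)=r_\gamma(a)\quad\text{for every two-dimensional subspace } P \text{ and every } a\in P^n.\tag{5}$$

*Then $X$ satisfies* (L) *for some triangular triple.*

**Proof.** Let $\omega$ be a triangular subgradient at $t\in(0,\infty)^n$. Let $w_1,w_2,w_3$ be the weights of the three groups, and let $i(j)$ be the group of the index $j$. Suppose that (L) fails for $P,u_1,u_2,u_3$. Then there is $v\in X$ such that the numbers $d_j=N(u_{i(j)};-v)$ satisfy $\sum\omega_jd_j<0$.

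For small $\varepsilon>0$ put $a_j=(t_j-\varepsilon d_j)u_{i(j)}$. By (2), $\|a_j-\varepsilon v\|=t_j+o(\varepsilon)$. Since $\gamma$ is Lipschitz near $t$, we get $r_\gamma(a)\le\gamma(t)+o(\varepsilon)$.

By Remark 2.3 applied in $P$, the origin minimizes $\sum\omega_j\|x-a_j\|$ on $P$. Thus, for $x\in P$,

$$r_\gamma(a,x)\ge\gamma(t)+\sum_j\omega_j(\|x-a_j\|-t_j)\ge\gamma(t)-\varepsilon\sum_j\omega_jd_j.$$

This contradicts (5) for small $\varepsilon$. □

## 3. General results on the hull property

We first show that (L) forces an inner product. In Propositions 3.1–3.3 we assume that $\dim X=3$ and that (L) holds for a triangular triple $w$. Put

$$s_0=\frac{w_1-w_3}{w_2},\qquad q(s)=\frac{w_2s-w_1}{w_3}.\tag{6}$$

The strict triangle inequalities give $-1<s_0<1$ and $-1=q(s_0)<q(1)<1$. Since $q$ is affine, $q(s)<s$ throughout $[s_0,1]$.

**Proposition 3.1.** *The ball $K$ is strictly convex; equivalently, $X$ is smooth.*

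**Proof.** Suppose that $S$ contains a segment with direction $z\in X^*$. Put $P=\ker z$, choose $e\in X$ with $z(e)=1$, and let $B$ be the unit ball of $P^*$. For $f\in B$ let $\varphi^+(f)$ and $\varphi^-(f)$ be the largest and smallest values of $F(e)$ among the extensions $F\in K$ of $f$. The functions $\varphi^+$, $-\varphi^-$ and $\ell=\varphi^+-\varphi^-\ge0$ are concave. The segment restricts to a point $f\in\partial B$ with $\ell(f)>0$.

For $g\in\partial B$ let $C(g)$ be the closed convex cone $\{x\in P:g(x)=\|x\|\}$.

*Step 1. There are $f_1,f_2,f_3\in\partial B$ such that*

$$\sum w_if_i=0,\qquad \ell(f_1)>0,\qquad C(f_1)\cap(-C(f_j))=\{0\}\quad(j=2,3).\tag{7}$$

Suppose first that $f$ lies on no segment of $\partial B$, and take $f_1=f$. As $f_2$ goes from $-f$ to $f$ along $\partial B$, the number $\|w_1f+w_2f_2\|$ takes the value $w_3$. This gives $f_2$ and $f_3$. Neither equals $-f$, by the strict triangle inequalities. A nonzero vector in $C(f_1)\cap(-C(f_j))$ would put the segment $[f,-f_j]$ in $\partial B$, so (7) holds.

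Otherwise $f$ belongs to a maximal segment $E$ of $\partial B$, and $\ell>0$ on the relative interior of $E$. Choose linear coordinates in which $E=\{1\}\times[-1,1]$. The upper boundary of $B$ is the graph of a continuous concave function $\psi\ge1$ on $[-1,1]$, with $\psi(\pm1)=1$. Put $\eta(s)=w_2\psi(s)-w_3\psi(q(s))$. Then

$$\eta(s_0)\ge w_2-w_3>-w_1,\qquad \eta(1)\le w_2-w_3<w_1,$$

so $|\eta(s)|<w_1$ for some $s\in(s_0,1)$. Take

$$f_1=(1,\eta(s)/w_1),\qquad f_2=-(s,\psi(s)),\qquad f_3=(q(s),\psi(q(s))).$$

The point $f_1$ is in the relative interior of $E$, while $-f_2,-f_3\notin E$. Hence (7) holds again.

*Step 2. Choice of a perturbation.* Choose unit vectors $u_i\in C(f_i)$, and let

$$\Lambda=\Big\{g\in B^3:\ g_i(u_i)=1 \text{ for all } i,\ \sum w_ig_i=0\Big\}.$$

Take $g^*$ in the relative interior of this convex set. Since $(f_1,f_2,f_3)\in\Lambda$, concavity gives $\ell(g_1^*)>0$. A concave function has a supergradient at each relative interior point of its domain. Hence there are $p_i\in P$ such that

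$$w_2\varphi^+(g_2)-w_3\varphi^-(g_3)+\sum w_ig_i(p_i)$$

attains its maximum $\mu$ on $\Lambda$ at $g^*$. Put $b_1=p_1$, $b_2=p_2+e$ and $b_3=p_3-e$. Then $\mu$ is the maximum of $\sum w_iF_i(b_i)$ over all $F_i\in K$ with $F_i(u_i)=1$ and $(\sum w_iF_i)|_P=0$. By the minimax theorem,

$$\mu=\inf_{p\in P}\sum w_iN(u_i;b_i-p).\tag{8}$$

The maximum is attained at extensions $F_i^*\in K$ of the $g_i^*$, where $F_1^*$ can be any such extension of $g_1^*$. As $\ell(g_1^*)>0$, we can arrange that

$$\sum w_iF_i^*=\delta z\quad\text{with }\delta\ne0.$$

*Step 3.* For $t\in(0,\infty)^3$ let $Z(t)$ be the set of minimizers of $\sum w_i\|x-t_iu_i\|$ on $P$. By Remark 2.3,

$$Z(t)=\{x\in P:\ t_iu_i-x\in C(f_i)\text{ for } i=1,2,3\}.\tag{9}$$

*We claim that, if $Z(t)$ contains none of the points $t_iu_i$, then it contains a convex combination $\sum\beta_it_iu_i$ with $\delta(\beta_2-\beta_3)\ge0$.*

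Put $a_i^\varepsilon=t_iu_i+\varepsilon b_i$. By Remark 2.2, some convex combination $x^\varepsilon=\sum\beta_i^\varepsilon a_i^\varepsilon$ minimizes $\sum w_i\|x-a_i^\varepsilon\|$ on an affine plane containing these points. Let $\varepsilon\downarrow0$ along a sequence for which $\beta^\varepsilon\to\beta$. The limit of $x^\varepsilon$ is a minimizer on the convex hull of the $t_iu_i$, so it belongs to $Z(t)$ by Remark 2.2.

Consequently $x^\varepsilon$ differs from every $a_i^\varepsilon$ for small $\varepsilon$. By (L) and Remark 2.3, it is a minimizer on $X$. Comparing it with $\varepsilon p$, for $p\in P$, gives

$$\sum w_i\|a_i^\varepsilon-x^\varepsilon\|\le\sum w_it_i+\varepsilon\sum w_iN(u_i;b_i-p)+o(\varepsilon).$$

On the other hand,

$$\sum w_i\|a_i^\varepsilon-x^\varepsilon\|\ge\sum w_iF_i^*(a_i^\varepsilon-x^\varepsilon)=\sum w_it_i+\varepsilon\mu-\varepsilon\delta(\beta_2^\varepsilon-\beta_3^\varepsilon).$$

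These inequalities and (8) prove the claim.

*Step 4.* Assume $\delta>0$; if $\delta<0$, exchange the indices $2$ and $3$ in this step. We have $u_1\ne u_3$, since otherwise $w_2\ge w_1+w_3$. Thus the segment $[u_1,-u_3]$ misses the origin. By (7) and connectedness, there are $t_1,t_3>0$ with

$$y=t_1u_1-t_3u_3\notin C(f_1)\cup(-C(f_3)).$$

By (9), neither $t_1u_1$ nor $t_3u_3$ belongs to $Z(t)$, whatever $t_2$ is. Comparing $x\in Z(t)$ with the origin and using the triangle inequality, we find

$$(w_1+w_3-w_2)\|x\|\le2(w_1t_1+w_3t_3).$$

So Step 3 applies for all large $t_2$. It gives $x=\sum\beta_it_iu_i\in Z(t)$ with $\beta_3\le\beta_2$ and with $\beta_2t_2$ bounded. Along a sequence $t_2\to\infty$, these points converge to $t_1u_1+\lambda u_2$ for some $\lambda\ge0$. From (9) we get $-\lambda u_2\in C(f_1)$, so $\lambda=0$ by (7). Then (9) gives $-y\in C(f_3)$, a contradiction. □

For $F,G\in S$ define

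$$\Gamma(F)=\{G\in S:\|w_1F+w_2G\|=w_3\},\qquad \Gamma'(G)=\{F\in S:G\in\Gamma(F)\}.$$

Up to a homothety, $\Gamma(F)$ is the intersection of the boundaries of two homothets of $K$. Goodey [12] characterized ellipsoids by the planarity of such intersections for all translations. Here only translations of one fixed length are available, but we also know the directions of the planes.

**Proposition 3.2.** *For every $F\in S$ there is a unique unit vector $\nu(F)$ with $F(\nu(F))=1$. Moreover, there are continuous functions $c,c':S\to(-1,1)$ such that*

$$\Gamma(F)=\{G\in S:G(\nu(F))=c(F)\},\qquad\Gamma'(G)=\{F\in S:F(\nu(G))=c'(G)\}.\tag{10}$$

**Proof.** Fix $F\in S$ and a unit vector $u$ with $F(u)=1$. Let $T=\{p\in X^*:p(u)=0\}$. For $|s|\le1$ and $v\in X\setminus\mathbb Ru$ put

$$K_s=\{p\in T:sF+p\in K\},\qquad\kappa(s,v)=\max_{p\in K_s}p(v).$$

By Proposition 3.1, the continuous function $\kappa(\cdot,v)$ is strictly concave and vanishes at $\pm1$. The maximum is attained at a single point, which is the gradient of $\kappa(s,\cdot)$ at $v$. Let

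$$D(s,v)=w_2\kappa(s,v)-w_3\kappa(q(s),v),\qquad s_0\le s\le1.$$

Then $D(s_0,v)>0>D(1,v)$.

Write $[s,s']_v$ for the difference quotient of $\kappa(\cdot,v)$ between $s$ and $s'$. Given $s^*\in(s_0,1)$, choose $q(s^*)<s_1<s_2<s_3<s^*$. For $s<s'$ near $s^*$, concavity gives

$$\frac{D(s',v)-D(s,v)}{s'-s}=w_2\big([s,s']_v-[q(s),q(s')]_v\big)\le w_2\big([s_2,s_3]_v-[s_1,s_2]_v\big)<0.\tag{11}$$

The upper bound is continuous in $v$. Thus $D(\cdot,v)$ is strictly decreasing, and its unique zero $h(v)$ is continuous in $v$.

Fix $v$ and put $s=h(v)$. Let $p\in K_s$ and $p'\in K_{q(s)}$ be the points at which $v$ is maximal, and set

$$G=-(sF+p),\qquad H=q(s)F+p'.$$

The functional $w_1F+w_2G+w_3H=w_3p'-w_2p$ vanishes on $P=\operatorname{span}\{u,v\}$. By the choice of $p$ and $p'$, the restrictions of $G$ and $H$ to $P$ lie on the boundary of the unit ball of $P^*$. Choose unit vectors $u_2,u_3\in P$ with $G(u_2)=H(u_3)=1$.

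By Remark 2.3, the origin minimizes on $P$ the weighted sum of the distances to $u,u_2,u_3$. By (L) it does so on $X$. Since $X$ is smooth, (3) now reads $w_1F+w_2G+w_3H=0$, that is, $w_2p=w_3p'$.

This says that the gradient of $D(s,\cdot)$ vanishes at $v$. Hence $D(h(v),v')=o(\|v'-v\|)$, and (11) gives $h(v')-h(v)=o(\|v'-v\|)$. As $X\setminus\mathbb Ru$ is connected, $h$ is constant.

It follows that $w_2K_s=w_3K_{q(s)}$ for $s=h$, while for every other $s\in[s_0,1]$ one of these sets lies in the interior of the other. Now $G=-(sF+p)$ belongs to $\Gamma(F)$ exactly when $s\in[s_0,1]$ and $w_2p$ lies on the boundaries, in $T$, of both sets. Therefore

$$\Gamma(F)=\{G\in S:G(u)=-h\}.$$

This curve spans an affine plane parallel to $T$, so $F$ determines $u$. The functions $\nu$ and $c$ have closed graphs and are continuous by compactness. Exchanging the indices $1$ and $2$ gives the assertion about $\Gamma'$. □

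The next step uses the two descriptions in (10) together.

**Proposition 3.3.** *Every curve $\Gamma(F)$ is an ellipse.*

**Proof.** Fix $F_0\in S$, let $T=\{p\in X^*:p(\nu(F_0))=0\}$, and write $X^*=T\oplus\mathbb RF_0$. The plane curve $\Gamma_0=\Gamma(F_0)$ is smooth and strictly convex. For $z\in T\setminus\{0\}$ let $G^+(z)$ and $G^-(z)$ be its two points with tangent parallel to $z$. They are the zeros of the function $G\mapsto z(\nu(G))$ on $\Gamma_0$, and this function changes sign at both.

For $\xi\in T$ and small $\varepsilon>0$, let $F_\xi^\varepsilon$ be the point of $S$ near $F_0$ whose component in $T$ is $\varepsilon\xi$. Since $K$ is smooth, $F^\varepsilon_\xi=F_0+\varepsilon\xi+o(\varepsilon)$. We first prove the following statement.

**(I)** *If $\xi\ne\eta$ and $\varepsilon$ is small, then $\Gamma(F_\xi^\varepsilon)$ and $\Gamma(F_\eta^\varepsilon)$ meet in exactly two points, which tend to $G^\pm(\xi-\eta)$ as $\varepsilon\downarrow0$.*

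Parametrize $\Gamma(F)$ radially from the interior point $c(F)F$. Then $\Gamma(F^\varepsilon_\xi)$ converges uniformly to $\Gamma_0$. Because of the changes of sign, the function

$$G\mapsto\varepsilon^{-1}(F_\xi^\varepsilon-F_\eta^\varepsilon)(\nu(G))$$

has zeros on $\Gamma(F_\xi^\varepsilon)$ tending to $G^\pm(\xi-\eta)$. At such a zero we have $F_\xi^\varepsilon\in\Gamma'(G)$, so $F_\eta^\varepsilon\in\Gamma'(G)$ by (10). That is, $G\in\Gamma(F_\eta^\varepsilon)$. By strict convexity the planes of the two curves are not parallel, and their common line meets $S$ in at most two points. This proves (I).

Identify $\Gamma_0$ with its projection on $T$. Let $L(z)$ be the one-dimensional space of affine functions on $T$ that vanish at $G^\pm(z)$. If $z$ and $z'$ are independent, the pairs $G^\pm(z)$ and $G^\pm(z')$ alternate on $\Gamma_0$. The corresponding chords cross at a point inside the curve, and in particular $L(z)\ne L(z')$.

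For $F$ near $F_0$, the plane of $\Gamma(F)$ is the graph of an affine function $\theta_F$ on $T$. Fix a basis $e_1,e_2$ of $T$ and a norm on the space of affine functions, and put

$$\lambda_\xi^\varepsilon=\frac{\theta_{F^\varepsilon_\xi}-\theta_{F_0}}{\|\theta_{F^\varepsilon_{e_1}}-\theta_{F_0}\|}.$$

By (I), for $\xi\neq\eta$ the line spanned by $\lambda_\xi^\varepsilon-\lambda_\eta^\varepsilon$ tends to $L(\xi-\eta)$. Pass to a sequence $\varepsilon\downarrow0$ along which $\lambda^\varepsilon_{e_1}$ converges.

Suppose that $\lambda_\xi^\varepsilon$ has a nonzero limit and that $\eta$ is independent of $\xi$. In the decomposition

$$\lambda_\xi^\varepsilon=\lambda_\eta^\varepsilon+(\lambda_\xi^\varepsilon-\lambda_\eta^\varepsilon),$$

the directions of the summands tend to the distinct lines $L(\eta)$ and $L(\xi-\eta)$. So both summands converge. The limit of the first is nonzero, because $L(\xi)\ne L(\xi-\eta)$. Applying this at most twice, starting from $e_1$, we see that every $\lambda_\xi^\varepsilon$ has a limit $\lambda_\xi$, and that

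$$\lambda_0=0,\qquad\mathbb R\lambda_\xi=L(\xi)\quad(\xi\ne0),\qquad\lambda_\xi-\lambda_\eta\in L(\xi-\eta)\quad(\xi\ne\eta).$$

For independent $\xi,\eta$ the function $\lambda_{\xi+\eta}-\lambda_\xi-\lambda_\eta$ belongs to both $L(\xi)$ and $L(\eta)$, so it is zero. For parallel nonzero $\xi,\xi'$, choose $\eta$ independent of them. Then

$$\lambda_{\xi+\xi'}+\lambda_\eta=\lambda_{\xi+(\xi'+\eta)}=\lambda_\xi+\lambda_{\xi'}+\lambda_\eta.$$

Hence $\xi\mapsto\lambda_\xi$ is additive. Therefore $z_1\lambda_{e_1}+z_2\lambda_{e_2}$ vanishes at $G^\pm(z_1e_1+z_2e_2)$ for every nonzero rational pair $(z_1,z_2)$, and by continuity for every nonzero real pair.

So $\Gamma_0$ is everywhere tangent to the vector field $p\mapsto\lambda_{e_2}(p)e_1-\lambda_{e_1}(p)e_2$. This affine field vanishes only at the crossing point of two chords, which is inside $\Gamma_0$. Taking that point as origin, we see that $\Gamma_0$ is a periodic orbit of a linear system in the plane. It is therefore an ellipse. □

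It remains to put the ellipses on one quadric. Arguments of this kind are classical (see Bianchi and Gruber [4]), and (I) makes the present one short.

**Theorem 3.1.** *If $\dim X\ge3$ and $X$ satisfies* (L) *for one triangular triple of weights, then $X$ is an inner product space.*

**Proof.** Condition (L) passes to subspaces. By the parallelogram law we may thus assume $\dim X=3$.

Fix $F_0\in S$ and keep the notation of the last proof. Choose $\xi_1,\xi_2,\xi_3\in T$ so that no three of $0,\xi_1,\xi_2,\xi_3$ are collinear. By (I), for small $\varepsilon$ the ellipses $\Gamma_i=\Gamma(F^\varepsilon_{\xi_i})$ meet pairwise in six distinct points. Add one further point on each ellipse. Some nonzero polynomial $Q$ of degree at most two vanishes at these nine points. It vanishes at five points of each $\Gamma_i$, hence on each $\Gamma_i$.

Again by (I), $\Gamma(F_0)$ meets $\Gamma_1\cup\Gamma_2\cup\Gamma_3$ in six distinct points. The lines in which its plane cuts the other three planes pass through the interior of $K$. Hence $\Gamma(F)$ also meets this union in six distinct points for all $F$ near $F_0$. So $Q$ vanishes on $\Gamma(F)$ for all $F$ in a neighborhood of $F_0$.

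If $U\subset S$ is nonempty, open and connected, then $\bigcup_{F\in U}\Gamma(F)$ contains a nonempty open subset of $S$. Indeed, it contains every $G$ for which $G(\nu(F))-c(F)$ takes both signs on $U$. Such an open subset determines $Q$ up to a factor: the common zeros of two nonproportional polynomials of degree at most two lie in the union of a plane and an algebraic curve, and $K$ is strictly convex.

Since $S$ is connected, one polynomial $Q$ serves for all $F_0$. Every $G\in S$ lies on some $\Gamma(F)$, so $Q=0$ on $S$. Write $Q=Q_2+Q_1+Q_0$ as a sum of homogeneous parts. From $S=-S$ we get $Q_1=0$, and then $Q_0\neq0$ because $Q\ne0$. Thus $\|G\|^2=-Q_2(G)/Q_0$ on $X^*$. So $X^*$ and $X$ are Euclidean. □

Four equal weights are not triangular, and they need a different argument. We use two published results.

- The directions of the segments in the boundary of a convex body form a null set of the sphere (Ewald, Larman and Rogers [8]).
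- A space of finite dimension at least three is Euclidean if every hyperplane is the range of a projection of norm one (the Blaschke–Kakutani theorem; see [1]).

**Theorem 3.2.** *If $\dim X\ge4$ and every four points of $X$ have a median in their convex hull, then $X$ is an inner product space.*

**Proof.** We may assume $\dim X=4$. Let $z\in X^*\setminus\{0\}$ be parallel to no segment of $S$. We show that $P=\ker z$ is the range of a projection of norm one. Such $z$ are dense, so by compactness the same will follow for all hyperplanes, which proves the theorem.

Choose $e$ with $z(e)=1$ and write $F\in X^*$ as $(F|_P,F(e))$. Let $B$ be the unit ball of $P^*$. For $f\in B$ put

$$\tau(f)=\max\{s:(f,s)\in K\},\qquad\ell(f)=\tau(f)+\tau(-f),\qquad m(f)=\tfrac12(\tau(f)-\tau(-f)).$$

The point $(f,m(f))$ is the midpoint of the chord of $K$ over $f$. The function $\ell$ is even, concave, upper semicontinuous and zero on $\partial B$. For $0<c<\ell(0)$, the set $B_c=\{\ell\ge c\}$ is a convex body in the interior of $B$. It contains $(1-c/\ell(0))B$, and its boundary is $\Sigma_c=\{\ell=c\}$.

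Call $f$ *regular* if $\tau$ is differentiable at $f$ and $-f$. By the coarea formula, for almost every $c$ almost every point of $\Sigma_c$ is regular. Fix such a $c$. At a regular $f\in\Sigma_c$ we have

$$\nabla\ell(f)=\nabla\tau(f)-\nabla\tau(-f)\ne0.$$

Let $M_f\subset P$ be the line through $\nabla\tau(f)$ and $\nabla\tau(-f)$. It contains their midpoint $\nabla m(f)$. The normal cone of $K$ at $(f,\tau(f))$ is the ray generated by $y(f)=e-\nabla\tau(f)$.

Let $f,g\in\Sigma_c$ be regular. The four functionals

$$(f,\tau(f)),\quad(-f,\tau(-f)),\quad-(g,\tau(g)),\quad-(-g,\tau(-g))$$

have sum zero. They norm the points $y(f)$, $y(-f)$, $-y(g)$, $-y(-g)$, respectively. By Remark 2.3, every median of these points lies in $\mathbb Ry(f)\cap\mathbb Ry(-f)=\{0\}$. So the origin is a convex combination of them. Applying $z$ shows that the first two coefficients add up to $1/2$. Hence $M_f$ and $M_g$ intersect.

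The directions of the lines $M_f$ are normals to $B_c$ at almost all its boundary points, so they span the three-dimensional space $P$. Lines which meet pairwise and are not coplanar have a common point; call it $p_c$. Then $\nabla m(f)-p_c$ is normal to $\Sigma_c$ for almost every $f\in\Sigma_c$. The Lipschitz function $m(f)-f(p_c)$ is therefore constant on the connected Lipschitz surface $\Sigma_c$. Being odd, it is zero.

Thus $(f,f(p_c))\in K$ for $f\in\Sigma_c$, and by convexity for $f\in B_c$. So the projection of $X$ onto $P$ sending $e$ to $p_c$ has norm at most $(1-c/\ell(0))^{-1}$. Let $c\downarrow0$ and take a convergent subsequence of these projections. □

In dimension three the lines $M_f$ lie in a plane, where they can meet pairwise without being concurrent. The conclusion of the theorem then fails. Below, $|\cdot|$ is the Euclidean norm.

**Proposition 3.4.** *Let $X^*=\mathbb R^3$ carry a norm such that $\frac12\|\cdot\|^2$ is differentiable, with gradient $\nu$, and $\nu-\mathrm{Id}$ is $\frac15$-Lipschitz for $|\cdot|$. Then every median of four points of $X$ lies in their convex hull. This applies to the non-Euclidean norm $(|F|^2+\varepsilon\|F\|_4^2)^{1/2}$ for small $\varepsilon>0$.*

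**Proof.** Let $x$ be a median different from all the $a_i$, and take $F_i$ as in (3). Each $F_i$ has norm one, and $a_i-x$ is a positive multiple of $\nu(F_i)$. We must show that $0$ is in the convex hull of the $\nu(F_i)$.

Put $A_k=\frac12(F_1+F_{k+1})$ for $k=1,2,3$. If some $A_k$ is zero, we are done because $\nu$ is odd. Otherwise consider the points $A(\sigma)=\sum\sigma_kA_k$, $\sigma\in\{-1,1\}^3$. Those with $\sigma_1\sigma_2\sigma_3=1$ are the $F_i$, and the others are the $-F_i$. Since $\nu$ is odd, we can write

$$\nu(A(\sigma))=\sum_k\sigma_kB_k+\sigma_1\sigma_2\sigma_3D,$$

where $B_k$ and $D$ are the averages over $\sigma$ of $\sigma_k\nu(A(\sigma))$ and $\sigma_1\sigma_2\sigma_3\nu(A(\sigma))$. Pairing the terms that differ only in $\sigma_k$ gives

$$|B_k-A_k|\le\tfrac15|A_k|,\qquad|D|\le\tfrac15\min_k|A_k|.$$

For $j\ne k$ the average of $\frac12\sigma_j\sigma_k\|A(\sigma)\|^2$ is zero. The corresponding Euclidean average is $\langle A_j,A_k\rangle$. Their difference is an averaged mixed second difference of a function whose gradient is $\frac15$-Lipschitz. Hence $|\langle A_j,A_k\rangle|\le\frac15|A_j||A_k|$.

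The Gram matrix of the vectors $A_k/|A_k|$ thus has all eigenvalues at least $3/5$. For real $c_k$ we obtain

$$\Big|\sum c_kB_k\Big|\ge\Big(\frac1{\sqrt5}-\frac15\Big)\sum|c_k||A_k|\ge\frac15\sum|c_k||A_k|.$$

So the $B_k$ form a basis, and $D=\sum c_kB_k$ with $\sum|c_k|\le1$. For $\sigma_1\sigma_2\sigma_3=1$ put $\beta(\sigma)=\frac14(1-\sum c_k\sigma_k)$. These four numbers are nonnegative, have sum $1$, and satisfy

$$\sum\beta(\sigma)\nu(A(\sigma))=D-\sum c_kB_k=0.$$

The last assertion holds because $\|\cdot\|_4^2$ has a Lipschitz gradient and is not a quadratic form. □

We can now prove the main result.

**Theorem 3.3.** *Let $\gamma$ be a cost function of $n\ge3$ variables, and let $X$ be a real normed space with $\dim X\ge3$.*

(i) *If $\gamma$ has a dominant index, then $X$ has the hull property for $\gamma$.*

(ii) *Let $n=4$ and let $\gamma$ depend only on the sum of its variables. If $\dim X\ge4$, then $X$ has the hull property for $\gamma$ if and only if it is an inner product space. Some three-dimensional spaces have the hull property for $\gamma$ without being inner product spaces.*

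(iii) *For every other $\gamma$, the space $X$ has the hull property if and only if it is an inner product space. Moreover, if it is not one, there are $n$ distinct points in a two-dimensional subspace $P$ which have no $\gamma$-center in $P$.*

**Proof.** Part (i) was noted after (1), and inner product spaces have the hull property by Remark 2.2.

In (ii) we have $\gamma(t)=\phi(t_1+\dots+t_4)$, where $\phi$ is nondecreasing and is strictly increasing beyond some point. Every median is a $\gamma$-center. Conversely, after a sufficiently large dilation of four distinct points, every $\gamma$-center is a median. So the hull properties for $\gamma$ and for the sum are equivalent, and Theorem 3.2 and Proposition 3.4 apply.

In (iii), $\gamma$ satisfies condition (c) of Proposition 2.1. If $X$ is not an inner product space, then (5) fails, by Proposition 2.2 and Theorem 3.1. The strict inequality $\inf_{x\in P}r_\gamma(a,x)>r_\gamma(a)$ persists when the points are moved slightly within $P$, so they can be taken distinct. □

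## 4. Concluding remarks

We close with some special cases of Theorem 3.3. The first is the Fermat–Weber problem.

**Corollary 4.1.** *Fix positive weights $w_1,\dots,w_n$, each less than half of their sum. Let $\dim X\ge3$, and let $\dim X\ge4$ if $n=4$ and the weights are equal. Then $X$ is an inner product space if and only if, for every $a\in X^n$, the function $\sum w_i\|x-a_i\|$ attains its minimum over $X$ at a point of $\operatorname{co}(a)$.*

In particular, the non-Euclidean spaces of Proposition 3.4 lose the hull property as soon as the four weights are made slightly unequal.

**Corollary 4.2.** *Let $\gamma$ be a symmetric cost function of $n\ge3$ variables and let $\dim X\ge3$. Exclude the case in which $n=4$, $\dim X=3$ and $\gamma$ depends only on the sum. Then $X$ has the hull property for $\gamma$ if and only if it is an inner product space.*

**Proof.** Suppose that some index is dominant. Then $\gamma(0,2s,\dots,2s)\le\gamma(s,\dots,s)$ for all $s>0$. Averaging over permutations and using convexity, we get $\gamma(\lambda s,\dots,\lambda s)\le\gamma(s,\dots,s)$ with $\lambda=2(n-1)/n>1$. Iteration contradicts coercivity. So Theorem 3.3(ii) or (iii) applies. □

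**Remark 4.1.** For monotone norms and $n=3$, Corollary 4.2 is Pakhrou's theorem [16]. For $k$-centra it gives the converse of the first assertion of [17, Theorem 3.5] for each fixed pair $(k,n)$ with $n\ge3$ and $1\le k\le n$, except for $k=n=4$ in dimension three.

**Remark 4.2.** Not every three-dimensional space has the hull property for medians of four points. In $\ell_\infty^3$ take the origin and the three cyclic permutations of $(1,-\frac12,-\frac12)$. By symmetry and convexity, the least sum of distances on their plane is attained at the origin and equals $3$. At $(s,s,s)$, for $0<s\le\frac14$, the sum is $3-2s$. We have not characterized the three-dimensional spaces with this property; Proposition 3.4 gives only a sufficient condition.
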